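# Row Means Suffice: A Short Proof of the Exploration Lower Bounds for the Climb Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liang, Wu and Fang motivate their meta-exploration method MESA with a lower bound for the climb game. Under uniform exploration, a regularized joint Q function needs $\Omega(|\mathcal A|\delta^{-1})$ steps to rank the optimal joint action first. This paper gives a short proof of that theorem. Averaging the rows and columns of the learned Q table determines it up to a constant, and the exact number of steps can then be read off. We also reprove their $\epsilon$-greedy bound, under weaker assumptions and for every tie-breaking rule. Finally, we give precise forms and brief proofs of their results on structured exploration and meta-testing.

## 1 Introduction

Cooperative agents that explore without coordination tend to undervalue any action that pays off only when a partner also chooses it. The climb game is a standard example. One action earns the best reward if both agents take it and nothing if only one does, while the remaining actions safely earn slightly less.

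Analyses of this failure fall into two groups. The first studies value functions that cannot represent the reward, so that the error may persist forever [5, 6, 7]. The second, due to Zhang et al. [8], allows an exact representation but penalizes the interaction between agents, and asks how long the error lasts. Their central result, which we take as the main theorem, is the lower bound for uniform exploration [8, Theorem 4.2].

However, its proof is indirect. It reduces the model to six scalars by symmetry and combines seven stationarity relations into a nested rational criterion in three visitation frequencies. Only then does it specialize to uniform exploration.

Can the bound be seen without solving that system? We show that under uniform exploration the learned table $Q$ satisfies

$$
(1+n)\,Q_{ij}=n\,R_{ij}+r_i+r_j+\text{const},
$$

where $R$ is the reward matrix, $r_i$ is the mean of its $i$-th row, and $n$ is the scaled number of visits per joint action. The first term favors the optimum by $n\delta$, and the row means favor the safe actions by a fixed amount. Comparing the two proves the whole theorem. Since [8] does not itself designate a main theorem, we also treat its other three, keeping its numbering. Our proofs use no result from that paper or from the other cited works.

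## 2 Related Work

The climb game goes back to Claus and Boutilier [3], and the failure it illustrates is known as relative overgeneralization. Mahajan et al. [5] show that monotonic factorization can learn suboptimal policies under uniform and $\epsilon$-greedy visitation. Wang et al. [7] express the best additive Q function through conditional means, and Wan et al. [6] compute it under $\epsilon$-greedy visitation. These models have no penalized interaction term. The closest work is [8], which supplies our model, our statements, and the only earlier proofs of them that we know. Like [8], we start from first-order conditions, but we keep them in matrix form. Our threshold for uniform exploration is algebraically equivalent to an intermediate inequality in [8, Appendix A.2], so our contribution there is the derivation.

Our tools are classical. Recovering additive effects from row and column means is the basic step of two-way analysis of variance, and shrinking a table toward its additive fit is familiar in statistics; see, for example, Zhao et al. [9]. Additive least squares can also be viewed as an electrical network, as in Chen et al. [2]. One step of our $\epsilon$-greedy proof adapts the energy argument behind Rayleigh's monotonicity law [4].

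Finally, the meta-testing bound is a form of missing-mass estimate. Berend et al. [1] give tight bounds on the expected missing mass of a discrete distribution with bounded entropy. Here the sampling and testing distributions may differ and need not be discrete.

## 3 Preliminaries

**Climb Game.** In $G_f(2,0,U)$, two agents choose actions $i,j\in\{0,\dots,U-1\}$, where $U\ge2$. Thus $|\mathcal A|=U^2$. For $0<\delta\le1$, the shared reward is

$$
R_{00}=1,\qquad R_{0j}=R_{i0}=0,\qquad R_{ij}=1-\delta\qquad(i,j\ge1).
$$

The row means of $R$, which are also its column means, are $r_0=1/U$ and $r_i=(1-\delta)(U-1)/U$ for $i\ge1$. Their gap is

$$
g=r_1-r_0=1-\delta-\frac{2-\delta}{U}.
$$

**Learning Objective.** On one-hot inputs, the quadratic joint Q function of [8] is the table

$$
Q_{ij}=W_{ij}+b_i+c_j+d .
$$

Let $p_e^{(t)}$ be the exploration distribution at step $t$. The parameters learned at step $T\ge1$ maximize

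$$
\mathcal J^{(T)}=\sum_{t=1}^T\mathbb E_{(i,j)\sim p_e^{(t)}}\log\mathcal N(Q_{ij}-R_{ij};0,\sigma_e^2)+\log\mathcal N(W;0,\sigma_w^2I).
$$

Put $\kappa=\sigma_w^2/\sigma_e^2$. Multiplying by $-2\sigma_w^2$ and dropping a constant shows that they are the minimizers of

$$
L=\sum_{i,j}n_{ij}(R_{ij}-Q_{ij})^2+\sum_{i,j}W_{ij}^2,
\qquad n_{ij}=\kappa\sum_{t=1}^Tp_e^{(t)}(i,j). \tag{1}
$$

This is a linear least-squares problem, so a minimizer exists. As in [8], asymptotic notation treats $\kappa$ as a constant.

**Exploration Policies.** Uniform exploration has $p_e^{(t)}(i,j)=U^{-2}$. At step $t$, $\epsilon$-greedy exploration spreads mass $\epsilon_t$ uniformly over joint actions. It places the remaining mass on maximizers of the table learned at step $t-1$, with ties resolved arbitrarily. As in [8], the first step is uniform, so $\epsilon_1=1$.

## 4 Main Results: Climb Game

Section 4.1 gives the lower bounds for uniform and $\epsilon$-greedy exploration, and Section 4.2 turns to structured exploration. Both use the success criterion of [8].

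**Definition 4.1.** A table $Q$ is *equivalently optimal* if $Q_{00}=\max_{i,j}Q_{ij}$.

### 4.1 Exploration Challenge

**Theorem 4.2 (uniform exploration).** *Under uniform exploration, the table learned at step $T$ is equivalently optimal if and only if*

$$
T\ \ge\ T^\star:=\frac{2g\,U^2}{\kappa\delta}.
$$

*If $\delta\le\frac16$ and $U\ge3$, then $T^\star\ge\frac{4U^2}{9\kappa\delta}$, so $\Omega(|\mathcal A|\delta^{-1})$ steps are necessary. If $\delta=1$, one step is enough.*

Intuitively, the unpenalized parameters learn the row and column means at once, and these give a pair of safe actions a head start of $2g$. The true advantage $\delta$ of the optimum enters only with weight $\kappa T/U^2$. It catches up at time $T^\star$. The complete proof is in Appendices A.1 and A.2.

We next allow the agents to act greedily on what they have learned.

**Theorem 4.3 ($\epsilon$-greedy exploration).** *Assume $\delta\le\frac16$, $U\ge3$ and $U\ge\sigma_w/\sigma_e$. Suppose that $\epsilon$-greedy exploration yields an equivalently optimal table at step $T$.*

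1. *If $\epsilon_t=\epsilon\in(0,1]$ for all $t\ge2$, then $T\ge\frac{2U^2}{9\kappa\delta\epsilon}=\Omega(|\mathcal A|\delta^{-1}\epsilon^{-1})$.*
2. *If $\epsilon_t=1/t$, then $T\ge\exp\big(\frac{2U^2}{9\kappa\delta}\big)=\exp(\Omega(|\mathcal A|\delta^{-1}))$.*

This contains [8, Theorem 4.3], which assumes in addition that $\delta\le\frac1{32}$, $U\ge4$ and $\epsilon\le\frac12$. The proof, in Appendix A.3, shows that extra visits to other joint actions never reduce the number of visits needed at $(0,0)$. We therefore do not have to determine which actions are greedy, or assume that they are visited symmetrically.

### 4.2 Structured Exploration

If the agents always choose the same action, no zero reward caused by miscoordination enters the data. The off-diagonal entries are then unobserved, and the learned table is not unique.

**Theorem 4.4 (structured exploration).** *Let $p_e^{(t)}(i,j)=U^{-1}\mathbf 1_{i=j}$. For every $T\ge1$, exactly one of the tables maximizing $\mathcal J^{(T)}$ is symmetric, and it is equivalently optimal.*

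The argument in [8] likewise selects one maximizer. Some selection is necessary, because other maximizers are not equivalently optimal. Appendix A.4 proves both facts.

## 5 Meta-Testing

In the meta-testing model of [8], a test goal has density $p$, and $N$ independent training goals have density $q$. Both densities are taken with respect to one measure, which may be counting measure. The probability that one training goal covers $x$ is approximated by $\epsilon q(x)$, so the failure probability is modeled by $\int p(1-\epsilon q)^N$. We keep this model and bound the integral.

**Theorem 5.1 (exploration during meta-testing).** *Let $N\ge1$, $\epsilon>0$ and $\epsilon q\le1$. Suppose that $KL(p\|q)$ and the entropy $\mathcal H(p)$ are finite. Then*

$$
\int p\,(1-\epsilon q)^N\ \le\ \frac{KL(p\|q)+\mathcal H(p)+\int p\log(1+q)}{\log(1+\epsilon N)} .
$$

*For fixed $p,q$ with $KL(p\|q)+\mathcal H(p)>0$, this is $O\big(\frac{KL(p\|q)+\mathcal H(p)}{\log(\epsilon N)}\big)$ for $\epsilon N>1$. The implied constant is uniform over all pairs with $q\le B$ and $KL(p\|q)+\mathcal H(p)\ge h$, for any given $B,h>0$.*

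The proof in [8] reaches the larger additive term $\int p\,(2q+16)$ and absorbs it into the $O(\cdot)$. That absorption needs a proviso such as ours. For $p=q$ uniform on $[0,1]$ and $\epsilon<1$, the integral is positive while $KL(p\|q)+\mathcal H(p)=0$. Our proof, in Appendix A.5, replaces the calculus lemma of [8] with Bernoulli's inequality.

## 6 Conclusions

The lower bound for uniform exploration in the climb game follows from averaging rows and columns. The same calculation gives the exact learning time and covers the case $\delta=1$. Under $\epsilon$-greedy exploration, the total exploration mass $\sum_t\epsilon_t$ must reach that same threshold, wherever the greedy steps go.

## References

[1] D. Berend, A. Kontorovich, and G. Zagdanski. 2017. The expected missing mass under an entropy constraint. *Entropy* 19(7), 315.

[2] Y. Chen, X. Xi, and C. L. Yu. 2024. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

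[3] C. Claus and C. Boutilier. 1998. The dynamics of reinforcement learning in cooperative multiagent systems. In *AAAI*.

[4] P. G. Doyle and J. L. Snell. 1984. *Random Walks and Electric Networks*. Mathematical Association of America.

[5] A. Mahajan, T. Rashid, M. Samvelyan, and S. Whiteson. 2019. MAVEN: Multi-agent variational exploration. In *NeurIPS*. arXiv:1910.07483.

[6] L. Wan et al. 2022. Greedy based value representation for optimal coordination in multi-agent reinforcement learning. arXiv:2211.12075.

[7] J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. 2021. Towards understanding cooperative multi-agent Q-learning with value factorization. In *NeurIPS*. arXiv:2006.00587.

[8] Z. Zhang, Y. Liang, Y. Wu, and F. Fang. 2024. MESA: Cooperative meta-exploration in multi-agent learning through exploiting state-action space structure. In *AAMAS*. arXiv:2405.00902.

[9] Q. Zhao, T. Hastie, and D. Pregibon. 2017. Estimation and prediction in sparse and unbalanced tables. arXiv:1703.02081.

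# Appendix

## A Proofs

### A.1 Proof of Lemma on Stationarity

**Lemma A.1.** *At any minimizer of (1), we have $W_{ij}=n_{ij}(R_{ij}-Q_{ij})$, and every row and column of $W$ sums to zero.*

*Proof.* The first claim is $\partial L/\partial W_{ij}=0$. Given this, $\partial L/\partial b_i=0$ reads $\sum_jW_{ij}=0$, and $\partial L/\partial c_j=0$ reads $\sum_iW_{ij}=0$. ∎

### A.2 Proof for Theorem 4.2 (uniform exploration)

*Proof.* All weights equal $n=\kappa T/U^2$. By Lemma A.1, $W=n(R-Q)$ has zero row and column means, so $Q$ has the same row and column means as $R$. Averaging $Q_{ij}=W_{ij}+b_i+c_j+d$ over $j$ gives $b_i=r_i+\text{const}$. Averaging over $i$ gives $c_j=r_j+\text{const}$. Substituting back,

$$
(1+n)\,Q_{ij}=nR_{ij}+r_i+r_j+\text{const}.
$$

Hence $Q$ is symmetric, and for $i,j\ge1$,

$$
(1+n)(Q_{00}-Q_{ij})=n\delta-2g,\qquad (1+n)(Q_{00}-Q_{0j})=n-g .
$$

Since $n\delta\ge2g$ implies $n\ge g$, the table is equivalently optimal exactly when $n\delta\ge2g$, that is, when $T\ge T^\star$.

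If $U\ge3$ and $\delta\le\frac16$, then $g\ge(1-2\delta)/3\ge\frac29$. If $\delta=1$, then $g=-1/U<0$, so every $T\ge1$ works. ∎

### A.3 Proof for Theorem 4.3 ($\epsilon$-greedy exploration)

The condition $n\delta\ge2g$ remains necessary when the weights away from $(0,0)$ are increased arbitrarily.

**Lemma A.2.** *Suppose $n_{ij}\ge n_{00}=n>0$ for all $i,j$. If a minimizer of (1) gives an equivalently optimal table, then $n\delta\ge2g$.*

*Proof.* Put $m=U-1$, $E=R-Q$ and $M=E+W$. We bound the error $E_{00}$ from both sides, using the entrywise inner product and its norm.

*Lower bound.* We have

$$
M_{ij}=R_{ij}-b_i-c_j-d,\qquad
R_{ij}=(2-\delta)\mathbf 1_{i=j=0}+(1-\delta)(1-\mathbf 1_{i=0}-\mathbf 1_{j=0}).
$$

So every matrix $Z$ with zero row and column sums satisfies

$$
\langle Z,M\rangle=(2-\delta)Z_{00}. \tag{2}
$$

First take $Z=vv^\top$ with $v=(1,-\frac1m,\dots,-\frac1m)^\top$. Since $\|Z\|=U/m$, Cauchy–Schwarz gives $\|M\|\ge(2-\delta)m/U$.

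Next take $Z=W$. Lemma A.1 gives $W_{ij}=n_{ij}E_{ij}=\frac{n_{ij}}{1+n_{ij}}M_{ij}$, so (2) yields

$$
(2-\delta)\,nE_{00}=\langle W,M\rangle\ge\frac n{1+n}\|M\|^2 .
$$

Therefore

$$
(1+n)E_{00}\ge(2-\delta)\frac{m^2}{U^2}>0. \tag{3}
$$

*Upper bound.* The zero row and column sums give $\sum_{i,j\ge1}W_{ij}=W_{00}=nE_{00}$. Hence some pair $i,j\ge1$ has $n_{ij}E_{ij}\le nE_{00}/m^2$. As $E_{00}>0$ and $n_{ij}\ge n$, this implies $E_{ij}\le E_{00}/m^2$. Equivalent optimality now gives

$$
0\le Q_{00}-Q_{ij}=\delta-E_{00}+E_{ij}\le\delta-(1-m^{-2})E_{00}. \tag{4}
$$

Combining (3) and (4), and using $m^2-1=U(U-2)$,

$$
(1+n)\delta\ \ge\ (2-\delta)\frac{U-2}{U}\ =\ 2g+\delta. \qquad ∎
$$

*Proof of Theorem 4.3.* It suffices to consider the first step $T$ at which the table is equivalently optimal. At no step $t\le T$ is $(0,0)$ a greedy action, so

$$
p_e^{(t)}(0,0)=\epsilon_t/U^2\le p_e^{(t)}(i,j)\qquad\text{for all }i,j.
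$$

Lemma A.2 applies with $n=\kappa U^{-2}\sum_{t\le T}\epsilon_t$ and gives $\sum_{t\le T}\epsilon_t\ge T^\star$.

By Theorem 4.2 and $U^2\ge\kappa$, we have $T^\star\ge\frac{4U^2}{9\kappa\delta}\ge2$. Since $\epsilon_1=1$,

$$
\sum_{t=2}^T\epsilon_t\ \ge\ T^\star-1\ \ge\ \frac{T^\star}{2}\ \ge\ \frac{2U^2}{9\kappa\delta}.
$$

The left side is at most $\epsilon T$ for fixed $\epsilon$, and at most $\log T$ for $\epsilon_t=1/t$. ∎

### A.4 Proof for Theorem 4.4 (structured exploration)

*Proof.* Only the diagonal weights are positive. Thus $L=0$ exactly when $W=0$ and $b_i+c_i+d=R_{ii}$ for all $i$. This is attained at $b_i=c_i=R_{ii}/2$ and $d=0$, which gives the symmetric table

$$
Q_{ij}=\tfrac12(R_{ii}+R_{jj})\le1=Q_{00}.
$$

Every minimizer satisfies $Q_{ij}+Q_{ji}=R_{ii}+R_{jj}$, so no other learned table is symmetric. ∎

To see that a selection is needed, add $s$ to $b_1$ and subtract $s$ from $c_1$. This preserves $L=0$ and makes $Q_{10}=1-\delta/2+s$, which exceeds $Q_{00}$ once $s>\delta/2$.

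### A.5 Proof for Theorem 5.1 (exploration during meta-testing)

*Proof.* Put $k=\epsilon N$. For $y>0$, Bernoulli's inequality gives

$$
(1+1/y)^{1+ky}\ge1+\frac{1+ky}{y}\ge1+k .
$$

Taking logarithms, we obtain for $0<y\le1/\epsilon$

$$
(1-\epsilon y)^N\le e^{-ky}\le\frac1{1+ky}\le\frac{\log(1+1/y)}{\log(1+k)} .
$$

Since $KL(p\|q)$ is finite, $q>0$ holds $p$-almost everywhere. Set $y=q(x)$ and integrate against $p$. The bound follows from

$$
\log(1+1/q)=\log(1/q)+\log(1+q),\qquad \int p\log(1/q)=KL(p\|q)+\mathcal H(p).
$$

The term $\int p\log(1+q)$ is finite because $q$ is bounded, and it does not depend on $\epsilon$ or $N$. This gives the $O(\cdot)$ form. If $q\le B$ and $KL(p\|q)+\mathcal H(p)\ge h$, the implied constant is at most $1+h^{-1}\log(1+B)$. ∎
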